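# Limits to Inference for ROC Curves Based on Logit Indices with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsu and Lieli (2021) derive root-$n$ limit theory for the receiver operating characteristic (ROC) curve of an estimated index with a fixed number of coefficients. We ask how large the number $k$ of predictors may be. We study a correctly specified logit model in which the index is bounded and has a density of Hölder smoothness $\alpha>0$, and in which $k/n$ and the leverages are polynomially small. The predictors are otherwise arbitrary. The minimax rate for the ROC curve is $n^{-1/2}+(k/(n\log n))^{(\alpha+2)/(\alpha+3)}$. Uniformly root-$n$ estimation is therefore possible if and only if $k=O(n^{(\alpha+1)/(2\alpha+4)}\log n)$. We also find the minimax rate for the true and false positive rates at a fixed cutoff, which is slower than root-$n$ even for $k=3$. An example shows that the in-sample empirical ROC curve can lose the root-$n$ rate as soon as $k/n^{1/4}\to\infty$, however smooth the density is.

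*Keywords:* ROC curve, many covariates, minimax lower bound, estimation effect, deconvolution

*JEL codes:* C13, C25, C38, C52

## 1 Introduction

A binary prediction model is often judged by fitting a logit regression and plotting the ROC curve of the fitted index. Hsu and Lieli (2021) supply the distribution theory for this practice. Their Proposition 2 gives a root-$n$ normal limit for the true and false positive rates at a fixed cutoff, and their Proposition 6 gives a root-$n$ Gaussian limit for the curve. Both hold the distribution of the data, and hence the number of predictors, fixed. Many applications, however, include long lists of indicators for industries, regions or hospitals. It is natural to ask how many predictors this theory can accommodate, and how many an improved procedure could.

Our main result answers the second question up to constants. Suppose that the logit model is correct, that its index is bounded and has an $\alpha$-Hölder density with $\alpha>0$, and that $k/n$ and all leverages are bounded by negative powers of $n$. Then the best worst-case error for the population ROC curve is of order
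$$
n^{-1/2}+\Big(\frac{k}{n\log n}\Big)^{\frac{\alpha+2}{\alpha+3}}.
$$
The lower bound applies to every estimator, including those based on test samples, cross-validation or bias correction. It holds at a single false positive rate, and even if the distribution of the predictors is known. With a Lipschitz density, root-$n$ estimation ends at $k\asymp n^{1/3}\log n$. For no $\alpha$ does it reach $k\asymp\sqrt n$.

We obtain two further results under the same conditions. First, the true and false positive rates at a fixed cutoff are harder to estimate than the curve they trace out. Their minimax rate is $n^{-(\alpha+1)/(2\alpha+3)}+(k/(n\log n))^{(\alpha+1)/(\alpha+3)}$. Second, the empirical ROC curve does not benefit from smoothness. The first stage can add an error of order $(k/n)^{2/3}$ to it, and this is the worst case up to a logarithmic factor. Its root-$n$ theory therefore ends near $k=n^{1/4}$.

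These exponents reflect unequal leverage. Nearly all the coefficients may describe a small subpopulation whose index lies near one cutoff. The fitted values are then noisiest exactly where classification is most sensitive to them. Our estimator attains the lower bounds by deconvolving this noise, with a bandwidth that depends on the leverage of each observation.

The results have some limitations. The upper bounds require correct specification, although the lower bounds carry over to any larger class that permits misspecification. The estimator uses the constants that define the class, and we propose it to establish the rates rather than as a tuned procedure. Finally, the bounds concern the worst case, and balanced designs may allow more predictors.

Several literatures are related. Hsieh and Turnbull (1996) treat an observed index, and Feng et al. (2019) treat the area under the curve with a fixed number of estimated parameters. Park and Lee (2026) let $k$ be proportional to $n$, mainly for Gaussian predictors; their target is the performance of the fitted model rather than of the population index. For smooth functionals, jackknife corrections work at $k\asymp\sqrt n$ (Cattaneo et al. 2019) and, under tail conditions, almost up to $n^{2/3}$ (L. Lin et al. 2024). Our lower bound rules out such a correction for ROC curves over the class considered here.

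The closest results concern distributions of noisily measured parameters. Jochmans and Weidner (2019) correct the leading bias when the measurements are independent and have comparable variances. Vinayak et al. (2019) and W. Lin et al. (2026) obtain minimax rates for binomial mixtures with equal numbers of trials. The latter paper covers functionals with jumps and kinks. For a kink, a bounded density and $k$ cells of $n/k$ trials, the part of its rate due to binomial noise is $k/(n\log k)$ in our range of $k$. The corresponding term in our rate is polynomially larger. Our matching upper bound must also handle general designs, in which fitted values are dependent, biased and unequally precise.

We borrow several techniques. Moment-matching priors and unbiased estimation of approximating functions come from Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The device of placing many cells near a decision boundary, and the exponent $2/3$, are familiar from classification under margin conditions (Massart and Nédélec 2006; Audibert and Tsybakov 2007). The estimator combines deconvolution kernels (Stefanski and Carroll 1990), mixtures of cutoff losses (Schervish 1989) and cross-fitting (Chernozhukov et al. 2018).

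Section 2 describes the model and the designs behind the lower bounds. Section 3 treats a fixed cutoff and Section 4 the whole curve. Section 5 gives the example for the empirical curve, and Section 6 concludes. Proofs are in the Appendix.

## 2 Evaluating binary predictions with many predictors

### 2.1 Cutoff rules and their net benefit

Let $Y\in\{0,1\}$ be an outcome, $X\in\mathbb R^k$ a vector of predictors, and $\Lambda$ the logistic c.d.f.

**Assumption 1.** The data $(Y_i,X_i)_{i=1}^n$ are i.i.d., and $P(Y=1\mid X)=\Lambda(\theta)$ with $\theta=X^\top\beta\in[-B,B]$ almost surely.

We measure cutoffs on the scale of $\theta$. Put $\pi=P(Y=1)$ and
$$
TP(c)=P(\theta>c\mid Y=1),\qquad FP(c)=P(\theta>c\mid Y=0),\qquad R(t)=TP(FP^{-1}(t)).
$$
The empirical ROC curve of the index $X^\top\check\beta$ is denoted $\widehat R(t,\check\beta)$, with linear interpolation across ties. Thus $\widehat R(t,\beta)$ is the infeasible curve that uses the true coefficients.

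All three targets can be recovered from the net benefit of the cutoff $c$,
$$
W(c)=E\{[Y-\Lambda(c)]1[\theta>c]\}=E[\Lambda(\theta)-\Lambda(c)]_+ .
$$
If $\theta$ has a density, then $W'(c)=-\Lambda'(c)P(\theta>c)$, so that
$$
\pi\,TP(c)=W(c)-\frac{W'(c)}{1-\Lambda(c)},\qquad (1-\pi)FP(c)=-W(c)-\frac{W'(c)}{\Lambda(c)}. \tag{1}
$$
Moreover, $[1-\Lambda(c)]\pi R(t)-\Lambda(c)(1-\pi)t\le W(c)$, with equality when $FP(c)=t$. Hence
$$
R=\mathcal L[W,\pi],\qquad\text{where}\quad \mathcal L[w,p](t)=\inf_{|c|\le B}\frac{w(c)+\Lambda(c)(1-p)t}{[1-\Lambda(c)]\,p}. \tag{2}
$$
We write $\mathbb P_n$ for the sample average, $\hat\pi=\mathbb P_nY$, and $W_n(c)=\mathbb P_n\{[Y-\Lambda(c)]1[\theta>c]\}$.

### 2.2 Technical assumptions and the first stage

For $\alpha>0$, let $l$ be the largest integer smaller than $\alpha$. The norm $\|f\|_\alpha$ is the sum of the sup norms of $f,\dots,f^{(l)}$ and the Hölder constant of order $\alpha-l$ of $f^{(l)}$. Let $\|f\|_0$ be the sup norm.

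**Assumption 2.** The index $\theta$ has a continuous density $f$ on $\mathbb R$ with $\|f\|_\alpha\le M$.

**Assumption 3.** The matrix $\Sigma=E(XX^\top)$ is nonsingular, and $X^\top\Sigma^{-1}X\le n^{1-\eta}$ almost surely.

Assumption 3 says that leverages are at most $n^{-\eta}$, where $\eta$ may be arbitrarily small. Let $\mathcal P_n$ be the class of distributions satisfying Assumptions 1 to 3.

Fix an even, infinitely differentiable density $g$ that is positive exactly on $(-1,1)$, and set $\bar f(z)=g(z/B)/B$. The next condition is maintained throughout.

**Assumption 4.** The constants $\alpha\ge0$, $B>0$, $M>\|\bar f\|_\alpha$ and $0<\eta\le1/(2\alpha+6)$ are fixed, and $k=k_n$ satisfies $3\le k\le n^{1-(\alpha+3)\eta}$.

This range always includes $3\le k\le\sqrt n$. All $O_p$ and $o_p$ statements hold along every sequence of distributions in $\mathcal P_n$, and hence uniformly. We call $\rho_n$ a *lower bound* for a target $T$ if, for some $\epsilon>0$,
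$$
\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{P\in\mathcal P_n}P\big(|\hat T-T(P)|\ge\epsilon\rho_n\big)\ge\tfrac13,
$$
where the infimum is over all estimators.

Let $\mu$ equal $\Lambda$ on $[-B-1,B+1]$ and continue along its tangent lines outside this interval. The first stage estimator $\hat\beta$ solves
$$
\sum_iX_i\big[Y_i-\mu(X_i^\top\hat\beta)\big]=0. \tag{3}
$$
It is the logit maximum likelihood estimator whenever all fitted indices lie in $[-B-1,B+1]$. Estimators are defined arbitrarily if a sample design matrix is singular, an event whose probability tends to zero.

### 2.3 Illustration: many rare categories near a cutoff

All our negative results use one family of designs. Fix $c\in(-B,B)$, a width $b$ and a share $q$, and let $m=k-2$ and $g_b(v)=g(v/b)/b$.

Draw $Z$ from $\bar f$. With conditional probability $q\,g_b(Z-c)/\bar f(Z)$, assign the unit to a category $G$ chosen uniformly from $\{1,\dots,m\}$. Otherwise set $G=0$. Let
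$$
X=(1,Z,1[G=1],\dots,1[G=m])^\top,\qquad \beta=(0,1,\tau_1,\dots,\tau_m)^\top. \tag{4}
$$
Each category has probability $q/m$, and within it $Z=c+bU$ with $U\sim g$. The density of the index is
$$
f(z)=\bar f(z)+\frac qm\sum_{j=1}^m\big[g_b(z-c-\tau_j)-g_b(z-c)\big]. \tag{5}
$$

A heuristic calculation suggests the rates. Each category contains about $nq/k$ observations. Pooling the categories reveals the distribution of the effects $\tau_j$ down to a resolution of about $b=(k/(nq\log n))^{1/2}$. Assumption 2 allows a share $q\asymp b^{\alpha+1}$ to be rearranged at this resolution. Doing so moves $TP(c)$ by about $q$ and the ROC curve by about $qb$. Solving for $b$ gives the first term in
$$
b_n=\max\Big\{\Big(\frac{k}{n\log n}\Big)^{\frac1{\alpha+3}},\ n^{-\frac1{2\alpha+3}}\Big\}.
$$
Under Assumption 4, $n^{-1/3}\le b_n\le n^{-\eta}$.

## 3 Limits to inference: pointwise rates

### 3.1 A deconvolution estimator of the net benefit

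Let $\alpha>0$. Take an even, infinitely differentiable function $\chi$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Let $K$ and $L_{a,s}$ be the functions with Fourier transforms $\chi(3\omega)$ and $\chi(a\omega)e^{s^2\omega^2/2}$, respectively. The kernel $K$ integrates to one, and all its higher moments vanish. Put $K_a(v)=K(v/a)/a$, $\Lambda_a=\Lambda*K_a$ and
$$
S_a(z,y,c)=\int_{-\infty}^z[y-\Lambda_a(v)]K_a(c-v)\,dv.
$$
This is the realized net benefit of an index value $z$, averaged over cutoffs near $c$. It has two useful properties. Its conditional mean given $X$ is almost stationary in $z$ at $z=\theta$. Also, convolving it with $L_{a,s}$ exactly undoes, in expectation, Gaussian noise of variance $s^2$ in $z$.

Split the sample into three folds of size $N=n/3$, discarding up to two observations if necessary.

1. Compute $\hat\beta$ from (3) on the first fold.
2. On the second fold, compute its own solution $\hat\beta_2$ of (3) and $\hat J=N^{-1}\sum_i\mu'(X_i^\top\hat\beta_2)X_iX_i^\top$. With $\kappa=\eta\min(\alpha,1)/20$, set
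$$
s(x)^2=\frac{x^\top\hat J^{-1}x}{N},\qquad a(x)=\max\Big\{b_n,\ \frac{s(x)}{\sqrt{\kappa\log n}}\Big\}.
$$
3. Average $Q(X_i,Y_i,c)$ over the third fold, where
$$
Q(x,y,c)=\big[L_{a(x),s(x)}*S_{a(x)}(\cdot,y,c)\big](x^\top\hat\beta).
$$

Let $\widetilde W(c)$ be the mean of the three averages obtained by rotating the folds. The following lemma bounds the entire effect of the first stage.

**Lemma 1.** *Suppose that Assumptions 1 to 4 hold with $\alpha>0$, and let $b=b_n$. Then:*

*(i) $\sup_{|c|\le B}|\widetilde W(c)-(W_n*K_b)(c)|=O_p(b^{\alpha+2})+o_p(n^{-1/2})$;*

*(ii) $\widetilde W'(c)-(W_n*K_b)'(c)=O_p(b^{\alpha+1})$ for each $c\in[-B,B]$.*

### 3.2 The optimal rate at a fixed cutoff

Define $\widetilde{TP}(c)$ and $\widetilde{FP}(c)$ by substituting $\widetilde W$ and $\hat\pi$ into (1).

**Proposition 1.** *Suppose that Assumptions 1 to 4 hold with $\alpha>0$, and fix $c\in(-B,B)$. Then:*

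*(i) $b_n^{\alpha+1}$ is a lower bound for $TP(c)$ and for $FP(c)$;*

*(ii) $\widetilde{TP}(c)-TP(c)$ and $\widetilde{FP}(c)-FP(c)$ are $O_p(b_n^{\alpha+1})$.*

**Remarks**

1. For $k=3$ the rate is $n^{-(\alpha+1)/(2\alpha+3)}$. Proposition 2 of Hsu and Lieli (2021), which concerns a fixed distribution, therefore has no uniform version over $\mathcal P_n$ for any estimator. One rare category near the cutoff is enough to prevent it.

2. A small common shift of the categories changes $TP(c)$ and $FP(c)$ together. To first order it moves the point along the ROC curve, so this obstacle does not arise in the next section.

## 4 Limits to inference: uniform rates

Define $\widetilde R=\mathcal L[\widetilde W,\hat\pi]$ and
$$
d_n=\Big(\frac{k}{n\log n}\Big)^{\frac{\alpha+2}{\alpha+3}},\qquad t_0=2\int_0^B[1-\Lambda(z)]\bar f(z)\,dz\in(0,1).
$$
The next proposition is our main result.

**Proposition 2.** *Suppose that Assumptions 1 to 4 hold.*

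*(i) For every $\alpha\ge0$, $n^{-1/2}+d_n$ is a lower bound for $R(t_0)$.*

*(ii) If $\alpha>0$, then $\sup_{t\in[0,1]}|\widetilde R(t)-R(t)|=O_p(n^{-1/2}+d_n)$.*

*(iii) If $\alpha>0$, then $\sup_{t\in[0,1]}|\widetilde R(t)-\widehat R(t,\beta)|=O_p(d_n)+o_p(n^{-1/2})$.*

**Remarks**

1. For $\alpha>0$, the curve can be estimated at the root-$n$ rate uniformly over $\mathcal P_n$ if and only if $k=O(k_n^*)$, where
$$
k_n^*=n^{\frac{\alpha+1}{2\alpha+4}}\log n.
$$

2. If $\alpha>0$ and $k=o(k_n^*)$, then by part (iii) $\sqrt n(\widetilde R-R)$ inherits any weak limit of the ROC process with known coefficients, such as that of Hsieh and Turnbull (1996).

3. Part (i) also limits confidence statements. Consider any interval for $R(t_0)$ with 90% coverage throughout $\mathcal P_n$, and apply part (i) to its midpoint. For large $n$ and some distribution in the class, the length is at least a constant times $n^{-1/2}+d_n$ with probability above $1/5$.

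4. The hypotheses compared in the proofs of Propositions 1(i) and 2(i) share the same law of $X$. Knowing this law, or having unlimited unlabeled data, does not help.

## 5 An example: the breakdown of the empirical ROC curve

We now return to the estimator studied by Hsu and Lieli (2021). Here $\hat\beta$ and the curve are both computed from the full sample.

**Proposition 3.** *Suppose that Assumptions 1 to 4 hold, with any $\alpha\ge0$.*

*(i) $\sup_t|\widehat R(t,\hat\beta)-\widehat R(t,\beta)|=O_p((k\log n/n)^{2/3})$ and $\sup_t|\widehat R(t,\beta)-R(t)|=O_p(n^{-1/2})$.*

*(ii) Let $k/n^{1/4}\to\infty$. There are $\epsilon>0$ and distributions in $\mathcal P_n$, all with index density $\bar f$, such that with probability approaching one $\hat\beta$ is the logit maximum likelihood estimator and*
$$
\sup_t\big[\widehat R(t,\hat\beta)-R(t)\big]\ge\epsilon\,(k/n)^{2/3}.
$$

**Remarks**

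1. In the example the population curve does not change with $n$, and all category indicators are irrelevant. Every band of width $O_p(n^{-1/2})$ around the empirical curve has coverage tending to zero.

2. For $\alpha=0$, Propositions 2(i) and 3(i) show that the empirical curve is rate optimal up to a factor $(\log n)^{4/3}$. For $\alpha>0$, the estimator $\widetilde R$ tolerates polynomially more predictors.

3. Part (i) is a standard margin argument, included for comparison. We do not close the logarithmic gap between parts (i) and (ii).

## 6 Conclusions

Over the logit models in $\mathcal P_n$, the root-$n$ theory of the in-sample ROC curve extends to $n^{1/4}$ predictors, up to a logarithmic factor, and no further. With an $\alpha$-smooth index density, a different estimator reaches the order $n^{(\alpha+1)/(2\alpha+4)}\log n$, and no estimator goes beyond it. We leave open adaptation to $\alpha$ and the optimal rates under misspecification.

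## References

Audibert, J.-Y. and A.B. Tsybakov (2007): "Fast Learning Rates for Plug-in Classifiers". *Annals of Statistics*, 35: 608-633.

Boucheron, S., O. Bousquet and G. Lugosi (2005): "Theory of Classification: A Survey of Some Recent Advances". *ESAIM: Probability and Statistics*, 9: 323-375.

Cai, T.T. and M.G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional". *Annals of Statistics*, 39: 1012-1041.

Cattaneo, M.D., M. Jansson and X. Ma (2019): "Two-Step Estimation and Inference with Possibly Many Included Covariates". *Review of Economic Studies*, 86: 1095-1122.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters". *Econometrics Journal*, 21: C1-C68.

DeVore, R.A. and G.G. Lorentz (1993): *Constructive Approximation*. Springer.

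Feng, K., H. Hong, K. Tang and J. Wang (2019): "Decision Making with Machine Learning and ROC Curves". arXiv:1905.02810.

Hsieh, F. and B.W. Turnbull (1996): "Nonparametric and Semiparametric Estimation of the Receiver Operating Characteristic Curve". *Annals of Statistics*, 24: 25-40.

Hsu, Y.-C. and R.P. Lieli (2021): "Inference for ROC Curves Based on Estimated Predictive Indices". arXiv:2112.01772.

Jochmans, K. and M. Weidner (2019): "Inference on a Distribution from Noisy Draws". arXiv:1803.04991.

Lepski, O., A. Nemirovski and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function". *Probability Theory and Related Fields*, 113: 221-253.

Lin, L., F. Su, W. Mou, P. Ding and M.J. Wainwright (2024): "When Is It Worthwhile to Jackknife? Breaking the Quadratic Barrier for Z-estimators". arXiv:2411.02909.

Lin, W., R. He, P. Liang and J. Chen (2026): "Estimating Majority-Vote Accuracy and Other Threshold Metrics from Few Answers: Minimax Rates". arXiv:2612.48663.

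Massart, P. and É. Nédélec (2006): "Risk Bounds for Statistical Learning". *Annals of Statistics*, 34: 2326-2366.

Park, S. and E.R. Lee (2026): "Single-Fit Inference for the Realized Prediction Error of a Logistic Model with Many Predictors". arXiv:2611.25395.

Schervish, M.J. (1989): "A General Method for Comparing Probability Assessors". *Annals of Statistics*, 17: 1856-1879.

Stefanski, L.A. and R.J. Carroll (1990): "Deconvoluting Kernel Density Estimators". *Statistics*, 21: 169-184.

Tropp, J.A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices". *Foundations of Computational Mathematics*, 12: 389-434.

Vinayak, R.K., W. Kong, G. Valiant and S. Kakade (2019): "Maximum Likelihood Estimation for Learning Populations of Parameters". *Proceedings of the 36th International Conference on Machine Learning*.

Wu, Y. and P. Yang (2016): "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation". *IEEE Transactions on Information Theory*, 62: 3702-3720.

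# Appendix

Throughout, $n$ is large. The constants implicit in $\lesssim$ and $\asymp$ depend only on $\alpha,B,M,\eta,g,\chi$ and, in the lower bounds, on the fixed cutoff. They do not depend on the small constant $\delta$ chosen in the lower bounds. We write $E_X$ for expectation over an independent copy of $X$.

The class $\mathcal P_n$ and our estimators of $W$ and $R$ are invariant to nonsingular linear transformations of $X$. In Lemmas 1, A.1 and A.2 we therefore take $\Sigma=I$, so that $|X|^2\le n^{1-\eta}$ and $E|X|^2=k$.

## A Auxiliary technical lemmas

Let $J=E[\Lambda'(\theta)XX^\top]$ and $\lambda=\Lambda'(B+1)$. Then $\lambda\le\mu'\le1/4$, the function $\mu'$ is Lipschitz, and the eigenvalues of $J$ lie in $[\lambda,1/4]$. The nuclear norm is denoted $\|\cdot\|_*$.

**Lemma A.1.** *Let $\hat\beta$ solve (3) on $N\asymp n$ observations. Put $\hat J=N^{-1}\sum_i\mu'(X_i^\top\hat\beta)X_iX_i^\top$ and*
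$$
u=\sum_{i=1}^N\xi_i,\qquad \xi_i=N^{-1}J^{-1}X_i[Y_i-\Lambda(\theta_i)].
$$
*Then $\mathrm{Var}(u)=J^{-1}/N$, and the eigenvalues of $\hat J$ lie in $[\lambda/2,1]$ with probability approaching one. Furthermore,*
$$
|\hat\beta-\beta|=O_p\big(\sqrt{k/n}\big),\qquad|\hat\beta-\beta-u|=O_p\big(n^{-\eta/3}\sqrt{k/n}\big),\qquad\|\hat J-J\|_*=O_p(n^{-\eta/3}k).
$$

**Proof:** The variance formula follows from $\mathrm{Var}(Y\mid X)=\Lambda'(\theta)$, and it gives $E|u|^2\lesssim k/n$.

Let $\Sigma_N$ and $J_N$ be the sample means of $XX^\top$ and $\Lambda'(\theta)XX^\top$. We use the matrix Bernstein inequality (Tropp 2012): independent centered symmetric $k\times k$ matrices with $\|A_i\|\le V$ and $\|\sum_iEA_i^2\|\le V$ satisfy $P(\|\sum_iA_i\|>t)\le2k\exp\{-t^2/(2V+2Vt/3)\}$. Here $V\lesssim n^{-\eta}$, so
$$
\|\Sigma_N-I\|+\|J_N-J\|=O_p\big(n^{-\eta/2}\sqrt{\log n}\big).
$$
We work on the event $\|\Sigma_N-I\|\le1/2$, which depends only on the predictors. On this event the eigenvalue claim holds, and (3) is the first order condition of a strongly concave problem.

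Put $\tilde u=J_N^{-1}Ju$. Then $|\tilde u-u|\lesssim\|J_N-J\||u|$. Given the predictors, $X_i^\top\tilde u$ is a linear combination of independent, centered, bounded residuals, and its squared coefficients sum to $O(|X_i|^2/n)$. Its conditional fourth moment is thus $O(|X_i|^4/n^2)$. Consequently $N^{-1}\sum_i(X_i^\top\tilde u)^4=O_p(n^{-\eta}k/n)$.

At $\beta+\tilde u$, the constant and linear terms in the expansion of (3) cancel. Hence
$$
\Big|N^{-1}\sum_iX_i\big[Y_i-\mu(\theta_i+X_i^\top\tilde u)\big]\Big|\lesssim\|\Sigma_N\|^{1/2}\Big[N^{-1}\sum_i(X_i^\top\tilde u)^4\Big]^{1/2}.
$$
By strong concavity, $|\hat\beta-\beta-\tilde u|$ is at most $2/\lambda$ times the left side. This proves both claims about $\hat\beta$. Finally, by the Cauchy-Schwarz inequality,
$$
\|\hat J-J_N\|_*\lesssim N^{-1}\sum_i|X_i^\top(\hat\beta-\beta)||X_i|^2\lesssim|\hat\beta-\beta|\,(n^{1-\eta}k)^{1/2}=O_p(n^{-\eta/2}k),
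$$
while $\|J_N-J\|_*\le k\|J_N-J\|$. ∎

We next use the relative Vapnik-Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). For a class of sets with VC dimension $O(p)$, $p\ge1$, it implies that with probability approaching one
$$
|\mathbb P_n(F)-P(F)|\lesssim\sqrt{eP(F)}+e\quad\text{for all }F\text{ in the class},\qquad e=\frac{p\log n}{n}. \tag{6}
$$
We also use the standard bound for empirical distribution functions, which gives
$$
\|W_n-W\|_\infty+|\hat\pi-\pi|=O_p(n^{-1/2}). \tag{7}
$$

**Lemma A.2.** *If $|\check\beta-\beta|^2=O_p(k/n)$, then*
$$
\sup_t\big|\widehat R(t,\check\beta)-\mathcal L[W_n,\hat\pi](t)\big|=O_p\big((k\log n/n)^{2/3}\big).
$$
*For $\check\beta=\beta$ the bound holds with $k$ replaced by 1.*

**Proof:** Let $e=k\log n/n$. For a half-space $H$ and $|c|\le B$, let $F$ be the event that $1[X\in H]\ne1[\theta>c]$. Put $d=P(F)$ and $r=E\{|\Lambda(\theta)-\Lambda(c)|1_F\}$. Since $f\le M$, we have $r\gtrsim d^2$.

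Apply (6) to differences of two half-spaces, intersected with $\{Y=0\}$ or $\{Y=1\}$. With probability approaching one, for all $H$ and $c$,
$$
\mathbb P_n\{[Y-\Lambda(c)]1[X\in H]\}-W_n(c)=-r+O\big(\sqrt{ed}+e\big). \tag{8}
$$
Maximizing over $d$ shows that (8) is bounded above by $O(e^{2/3})$.

Now let $H$ be $\{x:x^\top\check\beta>c'\}$ or $\{x:x^\top\check\beta\ge c'\}$, and let $c$ be the point of $[-B,B]$ nearest to $c'$. On $F$ we have $|\theta-c|\le|X^\top(\check\beta-\beta)|$. Splitting according to whether $|\theta-c|\le e^{1/3}$ gives
$$
d\lesssim e^{1/3}+e^{-2/3}|\check\beta-\beta|^2,\qquad r\lesssim e^{2/3}+e^{-1/3}|\check\beta-\beta|^2.
$$
For this $c$, therefore, (8) is $O_p(e^{2/3})$ in absolute value, uniformly in $c'$.

Each point $(t,y)$ of the empirical curve is a convex combination of the points generated by the two half-spaces with a common $c'$. Hence $[1-\Lambda(c)]\hat\pi y-\Lambda(c)(1-\hat\pi)t-W_n(c)$ is at most $O_p(e^{2/3})$ for all $c$, and at least $-O_p(e^{2/3})$ for some $c$. This is the first claim. If $\check\beta=\beta$, only intervals of $\theta$ occur, and we may take $e=\log n/n$. ∎

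**Lemma A.3.** *Consider design (4) with $b\to0$ and $\bar\tau=\max_j|\tau_j|\to0$. There is $\delta_0>0$ such that the design is well defined and satisfies Assumptions 1 and 2 whenever*
$$
q\le\delta_0b\qquad\text{and}\qquad q\,b^{-\alpha-1}\min(1,\bar\tau/b)\le\delta_0.
$$
*Moreover, $X^\top\Sigma^{-1}X\lesssim k/q$, and $v_1^2+v_2^2\lesssim v^\top\Sigma v$ for all $v\in\mathbb R^k$.*

**Proof:** Since $\bar f(c)>0$, the first condition makes the assignment probability at most one. The index stays in $[-B,B]$ because $b+\bar\tau\to0$. By (5), $\|f-\bar f\|_\alpha\lesssim qb^{-\alpha-1}\min(1,\bar\tau/b)$, which gives Assumption 2. Next,
$$
v^\top\Sigma v\ge E(v_1+v_2Z)^2-q(|v_1|+B|v_2|)^2\gtrsim v_1^2+v_2^2.
$$
On category $j$ we have $|v^\top X|\ge|v_{j+2}|-|v_1|-B|v_2|$, so $v_{j+2}^2\lesssim(m/q)v^\top\Sigma v$. Hence $\Sigma$ is nonsingular, and $(v^\top X)^2\lesssim(k/q)v^\top\Sigma v$ for all $v$. ∎

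In particular, if $b=b_n$ and $q\ge\delta b^{\alpha+1}$ for a fixed $\delta>0$, then $k/q\le nb^2\log n/\delta=o(n^{1-\eta})$. Assumption 3 then holds as well.

**Lemma A.4.** *Suppose that $b=b_n=(k/(n\log n))^{1/(\alpha+3)}$. Set*
$$
q=\delta b^{\alpha+1},\qquad D=2\lceil\log n\rceil,\qquad A=16Db.
$$
*Let $\Pi_0,\Pi_1$ be probability measures on $[-A,A]$ with equal moments up to order $D$, and draw the $\tau_j$ in (4) independently from one of them. If $\delta$ is small enough, every resulting distribution belongs to $\mathcal P_n$, and the total variation distance between the two marginal laws of the sample tends to zero.*

**Proof:** Membership follows from Lemma A.3. The predictors have the same law under both priors, so we condition on them.

The expected category size $\bar N=nq/m$ is of order $\delta/(b^2\log n)$, which grows polynomially. By Chernoff's bound, all category sizes $N_j$ are at most $2\bar N$ with probability approaching one. For small $\delta$, this implies $9N_jA^2\le\frac12\log n$.

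Let $p_\tau(y)$ be the conditional probability of the outcome vector $y$ in category $j$ when $\tau_j=\tau$. It is analytic in complex $\tau$ with $|\tau|\le1$. For real $z$ and real $w$ with $|w|\le1$,
$$
|\Lambda(z+\mathrm iw)|+|1-\Lambda(z+\mathrm iw)|=\frac{1+e^z}{|1+e^{z+\mathrm iw}|}\le\frac1{\cos(w/2)}\le e^{w^2}.
$$
Thus $\sum_y|p_\tau(y)|\le e^{9N_jA^2}\le\sqrt n$ on the circle $|\tau|=3A$. By Cauchy's formula, the Taylor coefficients $p_l(y)$ of $p_\tau(y)$ at zero satisfy $\sum_y|p_l(y)|\le\sqrt n\,(3A)^{-l}$.

The terms with $l\le D$ cancel between the two mixtures. Their $\ell_1$ distance is therefore at most $2\sqrt n\sum_{l>D}3^{-l}\le n^{-3/2}$. The categories are conditionally independent, so the total distance is at most $mn^{-3/2}\to0$. ∎

## B Proofs of the results in the main text

### Proof of Lemma 1

It suffices to treat one rotation of the folds. We condition on the second fold and assume that the eigenvalues of $\hat J$ lie in $[\lambda/2,1]$. Let $u=\sum_i\xi_i$ refer to the first fold, and put $\sigma(x)^2=\mathrm{Var}(x^\top u)=x^\top J^{-1}x/N$. On the support of $X$, suppressing the argument $x$,
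$$
s^2\asymp\sigma^2\asymp|x|^2/n,\qquad b\le a\lesssim n^{-\eta/2},\qquad\sigma\lesssim a\sqrt{\log n},\qquad|x^\top\xi_i|\lesssim\sigma n^{-\eta/2}. \tag{9}
$$
In particular, $E_Xs^2\lesssim k/n$.

Let $\zeta$ be standard normal and $\Gamma=n^{5\kappa}\le n^{\eta/4}$. A superscript $(\nu)$, with $\nu\in\{0,1\}$, denotes $\nu$ derivatives in $c$. All derivatives of $\Lambda$ are bounded, so $\|\Lambda_a-\Lambda\|_\infty=O(a^l)$ for every $l$, and hence $\|\Lambda_a-\Lambda\|_\infty\lesssim n^{-3}$. Each exchange of $\Lambda_a$ and $\Lambda$ below therefore costs $O(n^{-2})$.

*Step 1: the deconvolution kernel.* Let $\gamma=s^2/a^2\le\kappa\log n$. The function $\chi(\omega)e^{\gamma\omega^2/2}$ and its first three derivatives are $O(e^{5\gamma})$ and supported on $[-3,3]$. Hence $|L_{a,s}(v)|\lesssim\Gamma a^{-1}(1+|v|/a)^{-3}$, and
$$
\int(1+|v|/a)\,|L_{a,s}(v)|\,dv\lesssim\Gamma. \tag{10}
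$$
Let $h=S_a^{(\nu)}(\cdot,y,c)$ with $y$ bounded. Then $|h|\lesssim a^{-\nu}$ and $|h'|\lesssim a^{-\nu-1}$. Furthermore, $h'$ is a Schwartz function whose Fourier transform is supported on $[-2/a,2/a]$, since each of its two factors has spectrum in $[-1/a,1/a]$. It follows that
$$
E\,(L_{a,s}*h)(z+s\zeta)=h(z), \tag{11}
$$
because the derivatives of the two sides have the same Fourier transform and both sides vanish at $-\infty$.

*Step 2: stationarity.* Fix $x$ and $c$, with $\theta=x^\top\beta$. Define $\phi(z)=S_a^{(\nu)}(z,\Lambda_a(\theta),c)$ and $\psi=\psi_x=L_{a,s}*\phi$. Since
$$
\phi'(z)=[\Lambda_a(\theta)-\Lambda_a(z)]K_a^{(\nu)}(c-z),
$$
we have $\phi'(\theta)=0$ and $|\partial_z^j\phi(z)|\lesssim a^{-\nu-j}(a+|z-\theta|)$ for $j=1,2,3$. By (10),
$$
|\partial_z^j\psi(z)|\lesssim\Gamma a^{-\nu-j}(a+|z-\theta|),\qquad j=1,2,3. \tag{12}
$$
The first derivative also satisfies
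$$
|\psi'(z)|\lesssim\Gamma b^{-\nu-1}(s+|z-\theta|). \tag{13}
$$
If $s+|z-\theta|\ge a$, this follows from (12) with $j=1$. Otherwise, note that (11) gives $E\psi'(\theta+s\zeta)=\phi'(\theta)=0$, and bound $E|\psi'(z)-\psi'(\theta+s\zeta)|$ using (12) with $j=2$.

*Step 3: decomposition.* Put $Q_0(x,y,c)=S_b(x^\top\beta,y,c)$, so that $\mathbb P_nQ_0^{(\nu)}=(W_n*K_b)^{(\nu)}(c)+O(n^{-2})$. Let $\Phi(v)=E_X\psi_X(\theta+X^\top v)$. As $S_a$ is affine in $y$, the population mean of $Q^{(\nu)}$ is $\Phi(\hat\beta-\beta)+O(n^{-2})$.

Let $\mathbb P_N$ be the average over the third fold. Up to $O(n^{-2})$, $\mathbb P_N(Q^{(\nu)}-Q_0^{(\nu)})$ is the sum of
$$
\begin{aligned}
T_1&=\Phi(\hat\beta-\beta)-\Phi(u),&\qquad T_2&=E\Phi(u)-PQ_0^{(\nu)},\\
T_3&=\Phi(u)-E\Phi(u),&\qquad T_4&=(\mathbb P_N-P)(Q^{(\nu)}-Q_0^{(\nu)}).
\end{aligned}
$$

*Step 4: the terms $T_1$ and $T_2$.* Let $r=\hat\beta-\beta-u$. By (13), the Cauchy-Schwarz inequality and Lemma A.1,
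$$
\sup_c|T_1|\lesssim\Gamma b^{-\nu-1}\big(\sqrt{k/n}+|u|+|r|\big)|r|=O_p\big(n^{-\eta/12}b^{-\nu-1}k/n\big).
$$

For $T_2$, fix $x$ and make three comparisons.

First, replace the summands $x^\top\xi_i$ one at a time by independent centered normals with the same variances. In each replacement, the Taylor terms of order at most two cancel in expectation. By (12), the remainder for either summand $\omega$ is at most a constant times $\Gamma a^{-\nu-3}[(a+\sigma)E|\omega|^3+E\omega^4]$. Summing and using (9),
$$
|E\psi(\theta+x^\top u)-E\psi(\theta+\sigma\zeta)|\lesssim\Gamma a^{-\nu-3}(a+\sigma)\sigma^3n^{-\eta/2}\lesssim\Gamma n^{-\eta/2}b^{-\nu-1}\sigma^2\log n.
$$

Second, $\frac{d}{dt}E\psi(\theta+\sqrt t\zeta)=\frac12E\psi''(\theta+\sqrt t\zeta)$. Together with (9), (11) and (12), this gives
$$
|E\psi(\theta+\sigma\zeta)-\phi(\theta)|\lesssim\Gamma b^{-\nu-1}|\sigma^2-s^2|\sqrt{\log n}.
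$$
By Lemma A.1, $E_X|\sigma^2-s^2|\le\|\hat J^{-1}-J^{-1}\|_*/N=O_p(n^{-\eta/3}k/n)$.

Third, let $\ell(v)=[\Lambda(\theta)-\Lambda(v)]_+$. Up to $O(n^{-2})$, we have $\phi(\theta)=(\ell*K_a)^{(\nu)}(c)$ and $E[Q_0^{(\nu)}\mid X=x]=(\ell*K_b)^{(\nu)}(c)$. These two convolutions agree if $a=b$. If $a>b$, then, since $\ell$ is Lipschitz, they differ by at most a constant times
$$
a^{1-\nu}\le\frac{a^2}{b^{\nu+1}}=\frac{s^2}{\kappa\,b^{\nu+1}\log n}.
$$

Integrate the three bounds over $x$. The third dominates, and $k/(n\log n)\le b^{\alpha+3}$. Therefore
$$
\sup_c\,(|T_1|+|T_2|)=O_p\Big(\frac{k}{n\,b^{\nu+1}\log n}\Big)=O_p(b^{\alpha+2-\nu}). \tag{14}
$$

*Step 5: the terms $T_3$ and $T_4$.* Let $v=u-\xi_1$, which is independent of $\xi_1$. The Efron-Stein inequality gives $ET_3^2\le N\,E[\Phi(v+\xi_1)-\Phi(v)]^2$. Write this increment as $\nabla\Phi(v)^\top\xi_1+\varrho$.

By (13), $|\nabla\Phi(v)|^2\le E_X\psi_X'(\theta+X^\top v)^2\lesssim\Gamma^2b^{-2\nu-2}(k/n+|v|^2)$. Since $\mathrm{Var}(\xi_1)=J^{-1}/N^2$, the linear term has second moment $O(\Gamma^2b^{-2\nu-2}k/n^3)$.

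For the remainder, put $w(x)=1+|x^\top v|/a(x)$. By (9) and (12), $|\varrho|\lesssim\Gamma b^{-\nu-1}E_X[w(X)(X^\top\xi_1)^2]$. Hence
$$
\varrho^2\lesssim\Gamma^2b^{-2\nu-2}|\xi_1|^2\,E_X[w(X)^2(X^\top\xi_1)^2].
$$
Taking expectations over $v$ first gives $Ew(x)^2\lesssim\log n$, and $E|\xi_1|^4\lesssim k/n^3$. We conclude that
$$
ET_3^2\lesssim\frac{\Gamma^2k\log n}{n^2b^{2\nu+2}}\le\epsilon_n\frac{b^{1-2\nu}}n,\qquad\epsilon_n=\Gamma^2b^\alpha\log^2n. \tag{15}
$$
Here $\epsilon_n\to0$, because $b\le n^{-\eta}$ and $10\kappa\le\alpha\eta/2$.

For $T_4$, we claim that
$$
|Q^{(\nu)}-Q_0^{(\nu)}|\lesssim\Gamma b^{-\nu-1}\big(s+|x^\top(\hat\beta-\beta)|\big).
$$
If $a>b$, then $s\ge b$, and both $Q^{(\nu)}$ and $Q_0^{(\nu)}$ are $O(\Gamma b^{-\nu})$. If $a=b$, the claim follows from (11) and the bound $O(\Gamma b^{-\nu-1})$ on the Lipschitz constant of $L_{b,s}*h$. By Lemma A.1, the second moment of $T_4$ given the first two folds is thus $O_p(\epsilon_nb^{1-2\nu}/n)$, uniformly in $c$.

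*Step 6: conclusion.* For $\nu=1$, Step 5 gives $T_3+T_4=o_p((nb)^{-1/2})$. Since $(nb)^{-1/2}\le b^{\alpha+1}$, this and (14) prove (ii).

For $\nu=0$, regard $T_3+T_4$ as a function $h(c)$. Its derivative is the same sum with $\nu=1$. We have
$$
\sup_{|c|\le B}h(c)^2\le\frac1{2B}\int_{-B}^Bh^2+2\int_{-B}^B|hh'|\lesssim\int_{-B}^B\big(b^{-1}h^2+b\,h'^2\big).
$$
By Step 5 the right side is $O_p(\epsilon_n/n)$. Together with (14), this proves (i). ∎

### Proof of Propositions 1(ii), 2(ii) and 2(iii)

Let $b=b_n$. The formula for $W'$ gives $\|W\|_{\alpha+2}\lesssim1$. Since the higher moments of $K$ vanish,
$$
\|W*K_b-W\|_\infty\lesssim b^{\alpha+2},\qquad\|(W*K_b)'-W'\|_\infty\lesssim b^{\alpha+1}.
$$
Apply (6) to intervals of $\theta$, intersected with $\{Y=0\}$ or $\{Y=1\}$. It shows that the oscillation of $W_n-W$ over intervals of length $\sqrt b$ is uniformly $o_p(n^{-1/2})$. Also $\int_{|v|>\sqrt b}|K_b(v)|\,dv\to0$. By (7), smoothing with $K_b$ therefore changes $W_n-W$ by $o_p(n^{-1/2})$. Lemma 1(i) now gives
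$$
\sup_{|c|\le B}|\widetilde W(c)-W_n(c)|=O_p(b^{\alpha+2})+o_p(n^{-1/2})=O_p(d_n)+o_p(n^{-1/2}). \tag{16}
$$

The map $\mathcal L$ is Lipschitz in the sup norm when $w$ is bounded and $p$ is bounded away from zero. Thus (2), (7) and (16) prove Proposition 2(ii). Combining (16) with the last claim of Lemma A.2 proves Proposition 2(iii).

For Proposition 1(ii), integration by parts gives
$$
(W_n*K_b)'(c)=-\mathbb P_n\Big\{[Y-\Lambda(\theta)]K_b(c-\theta)+\int_{-\infty}^\theta\Lambda'(v)K_b(c-v)\,dv\Big\}.
$$
This has mean $(W*K_b)'(c)$ and variance $O(1/(nb))=O(b^{2\alpha+2})$. By Lemma 1(ii), $\widetilde W'(c)-W'(c)=O_p(b^{\alpha+1})$. The claim follows from (1), (7) and (16). ∎

### Proof of Propositions 1(i) and 2(i)

We use the usual testing reduction. Suppose that two priors on $\mathcal P_n$ induce laws of the sample within total variation distance $1/4$. Suppose also that, with probability approaching one, they place the target in two deterministic intervals a distance $2\rho$ apart. An estimator with error below $\rho$ identifies the interval. Every estimator therefore errs by at least $\rho$ with probability at least $3/8-o(1)$ for some member of $\mathcal P_n$. We may treat the cases below along separate subsequences.

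We also use three facts from approximation theory. Let $E_D(h)$ be the uniform distance on $[-A,A]$ from a continuous function $h$ to the polynomials of degree at most $D$.

- **(a)** There are probability measures $\Pi_0,\Pi_1$ on $[-A,A]$ with equal moments up to order $D$ and $\int h\,d(\Pi_1-\Pi_0)=2E_D(h)$ (Lepski et al. 1999; Wu and Yang 2016).
- **(b)** For $h(\tau)=|\tau|$, the ratio $DE_D(h)/A$ converges along even $D$ to Bernstein's constant $0.280\ldots$ (see Cai and Low 2011).
- **(c)** A polynomial $p$ of degree at most $D$ satisfies Bernstein's inequality $|p'(\tau)|\le D(A^2-\tau^2)^{-1/2}\sup_{[-A,A]}|p|$ for $|\tau|<A$ (DeVore and Lorentz 1993, Chapter 4).

Throughout, $b=b_n$ and $\delta$ is a small positive constant.

**A fixed cutoff.** Center design (4) at $c$, and put $h_1(\tau)=P(\tau+bU>0)$. By the symmetry of $\bar f$, $\pi=1/2+O(q\bar\tau)$. If adding $\tau_j$ moves a unit across the cutoff, then its index is within $|\tau_j|$ of $c$. Consequently,
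$$
TP(c)=\overline{TP}(c)+2\Lambda(c)\frac qm\sum_{j=1}^m[h_1(\tau_j)-h_1(0)]+O(q\bar\tau), \tag{17}
$$
where $\overline{TP}(c)$ is the value at $\tau=0$. The same formula holds for $FP(c)$ with $1-\Lambda(c)$ in place of $\Lambda(c)$.

*Case 1: $b=n^{-1/(2\alpha+3)}$.* Take $q=\delta b$, and compare $\tau_j\equiv0$ with $\tau_j\equiv b^{\alpha+1}$. Both distributions lie in $\mathcal P_n$ by Lemma A.3. The Kullback-Leibler divergence between the samples is $O(nqb^{2\alpha+2})=O(\delta)$, so their total variation distance is below $1/4$. Since $h_1(b^{\alpha+1})-h_1(0)\asymp b^\alpha$, equation (17) separates the targets by a constant times $\delta b^{\alpha+1}$.

*Case 2: $b>n^{-1/(2\alpha+3)}$.* Then $k\ge n^{\alpha/(2\alpha+3)}\to\infty$, and we use the design of Lemma A.4.

We claim that $E_D(h_1)\ge1/4$. Suppose instead that a polynomial $p$ of degree at most $D$ satisfies $|p-h_1|<1/4$ on $[-A,A]$. Since $h_1(-b)=0$ and $h_1(b)=1$, we have $p(b)-p(-b)>1/2$. But (c), applied to $p-1/2$, gives $|p'|\le D/A=1/(16b)$ on $[-b,b]$, a contradiction.

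By (a), there are priors as in Lemma A.4 whose means of $h_1$ differ by at least $1/2$. Under either prior, the average of the $h_1(\tau_j)$ is within $O_p(m^{-1/2})$ of its mean, and $\bar\tau\le A\to0$. So (17) separates the targets by a constant times $q=\delta b^{\alpha+1}$. This proves Proposition 1(i).

**The ROC curve.** Center design (4) at $c=0$. In both constructions below, $f$ is bounded away from zero on $[-B/2,B/2]$, and $FP(0)\to t_0$. The cutoff $c_0$ with $FP(c_0)=t_0$ therefore satisfies $|c_0|\lesssim|FP(0)-t_0|$. Also,
$$
\tfrac12[\pi R(t_0)-(1-\pi)t_0]=E\{[\Lambda(\theta)-\tfrac12]1[\theta>c_0]\}=W(0)+O(c_0^2).
$$
Hence
$$
R(t_0)=t_0+4W(0)+O\big(|\pi-\tfrac12|+|FP(0)-t_0|^2\big). \tag{18}
$$

*Case 1: $d_n\le n^{-1/2}$.* Take $q=\delta b^{\alpha+1}$ and $\tau=0$. Compare the slope $1$ on $Z$ with the slope $1-\delta n^{-1/2}$. The second index density converges to $\bar f$ in $\|\cdot\|_\alpha$, so both distributions lie in $\mathcal P_n$. The Kullback-Leibler divergence between the samples is $O(\delta^2)$.

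Under both distributions $\pi=1/2$ and $FP(0)-t_0=O(n^{-1/2})$. Their values of $W(0)$ differ by an amount of order $\delta n^{-1/2}$. By (18), so do their values of $R(t_0)$.

*Case 2: $d_n>n^{-1/2}$.* Then $b^{\alpha+2}=d_n$ and $k\ge n^{1/4}$, and we again use the design of Lemma A.4. By (a) and (b), there are priors as in that lemma with
$$
\int|\tau|\,d(\Pi_1-\Pi_0)\ge\frac{A}{2D}=8b.
$$
Symmetrizing the priors preserves this gap and the equality of moments, so we take them to be symmetric.

Put $h_2(\tau)=E[\Lambda(\tau+bU)-\frac12]_+$. Then $W(0)$ equals $(q/m)\sum_jh_2(\tau_j)$ plus a term that does not depend on $\tau$. Since $\Lambda(z)=\frac12+\frac z4+O(|z|^3)$ and $A^3=o(b)$,
$$
\big|h_2(\tau)-\tfrac18(\tau+|\tau|)\big|\le\tfrac b4+o(b)\qquad\text{for }|\tau|\le A.
$$
It follows that $\int h_2\,d(\Pi_1-\Pi_0)\ge b-b/2-o(b)\ge b/3$. The prior means of $W(0)$ thus differ by at least $qb/3$. Under either prior, $W(0)$ is within $O_p(qA/\sqrt m)=o_p(qb)$ of its mean.

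It remains to bound the remainder in (18). We have $\pi-\frac12=(q/m)\sum_jE_U[\Lambda(\tau_j+bU)-\frac12]$. Each summand is $O(A)$ and odd in $\tau_j$, so $\pi-\frac12=O_p(qA/\sqrt m)=o_p(qb)$. Finally, $|FP(0)-t_0|^2\lesssim q^2\le\delta qb$.

For small $\delta$, therefore, (18) separates the values of $R(t_0)$ by at least $qb=\delta d_n$ with probability approaching one. This proves Proposition 2(i). ∎

### Proof of Proposition 3

Part (i) follows from Lemmas A.1 and A.2 together with (2) and (7).

For part (ii), use design (4) with
$$
c=0,\qquad\tau=0,\qquad b=\delta(k/n)^{1/3},\qquad q=\delta_0b.
$$
Then $\theta=Z$ and $k/q\lesssim n^{1-2\eta}/\delta$, so the distribution lies in $\mathcal P_n$ by Lemma A.3. The expected category size $\bar N=nq/m$ grows polynomially, and $b^2\bar N\lesssim\delta^3$. With probability approaching one, all category sizes $N_j$ lie in $[\bar N/2,2\bar N]$.

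*The fit.* By Lemmas A.1 and A.3, the estimated intercept and slope on $Z$ are within $O_p(\sqrt{k/n})$ of $0$ and $1$. We may thus assume that the slope lies in $(0,2]$. The values $\mu(X_i^\top\hat\beta)$ then vary by at most $b$ within a category, and by (3) their average is the category mean $\bar Y_j$.

Hoeffding's inequality gives $\max_j|\bar Y_j-\frac12|=o_p(1)$. So, with probability approaching one, all fitted indices lie in $[-B-1,B+1]$, and $\hat\beta$ is the maximum likelihood estimator.

We now bound from below
$$
\widehat W=\mathbb P_n\{(Y-\tfrac12)1[X^\top\hat\beta>0]\}.
$$

*The categories.* With sums taken over the members of category $j$, let
$$
H_j=\sum_i(Y_i-\tfrac12),\qquad V_j=\sup_z\Big|\sum_i(Y_i-\tfrac12)1[Z_i>z]\Big|.
$$
If $|H_j|>bN_j$, all fitted indices in the category have the sign of $H_j$, and the category contributes $(H_j)_+$ to $n\widehat W$. Otherwise it contributes at least $-V_j$. In both cases the contribution is at least
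$$
\Delta_j=(H_j)_+-2V_j\,1[|H_j|\le bN_j].
$$

Condition on the predictors, so that the $\Delta_j$ are independent. Each $Y_i-\frac12$ in a category has mean $O(b)$ and variance close to $1/4$. Doob's inequality gives $EV_j^2\lesssim\bar N$. For small $\delta$, the Berry-Esseen theorem gives
$$
E(H_j)_+\gtrsim\sqrt{\bar N},\qquad P(|H_j|\le bN_j)\lesssim\delta^{3/2}+\bar N^{-1/2}.
$$
By the Cauchy-Schwarz inequality, $E\Delta_j\gtrsim\sqrt{\bar N}$ for small $\delta$, while $E\Delta_j^2\lesssim\bar N$. Since $m\to\infty$, Chebyshev's inequality shows that with probability approaching one
$$
\frac1n\sum_j\Delta_j\gtrsim\frac{m\sqrt{\bar N}}n\gtrsim\delta^{1/2}(k/n)^{2/3}.
$$

*The remaining units.* A unit with $G=0$ has a positive fitted index when $Z>\hat z$, where $\hat z=O_p(\sqrt{k/n})$. Uniformly in $z$,
$$
\mathbb P_n\{(Y-\tfrac12)1[G=0,\,Z>z]\}=W(0)+O(z^2+qb)+O_p(n^{-1/2}).
$$
Here $qb=\delta_0\delta^2(k/n)^{2/3}$, and $k/n+n^{-1/2}=o((k/n)^{2/3})$. For small $\delta$ the gain from the categories dominates. Hence there is $\epsilon>0$ such that $\widehat W\ge W(0)+\epsilon(k/n)^{2/3}$ with probability approaching one.

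*Conclusion.* Let $(t,y)$ be the empirical false and true positive rates of the rule $X^\top\hat\beta>0$. Since $\hat\pi=\frac12+O_p(n^{-1/2})$, we have $\widehat W=(y-t)/4+O_p(n^{-1/2})$. By (2), $[R(t)-t]/4\le W(0)$. Therefore
$$
\widehat R(t,\hat\beta)-R(t)\ge y-R(t)\ge\epsilon(k/n)^{2/3}
$$
with probability approaching one. ∎
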